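\documentclass[3p,times]{elsarticle}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rea}{\mathcal{R}_s}
\newcommand{\Uimp}{\mathcal{U}_{\tt imp}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\img}{\operatorname{img}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\numdet}{\operatorname{numdet}}

\newtheorem{theo}{Theorem}[section]
\newtheorem{definition}[theo]{Definition}
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{proposition}[theo]{Proposition}
\newtheorem{corollary}[theo]{Corollary}
\newtheorem{remark1}[theo]{Remark}
\newenvironment{remark}{\begin{remark1}\rm}{\hfill$\Box$\end{remark1}}
\newenvironment{proof1}{\noindent{\em Proof}\ }{\hfill$\Box$\medskip\par}

\begin{document}

\begin{frontmatter}

\title{A short proof of the matrix theoretic characterization of the strongly reachable subspace}
\author{Claude}
\date{Autonomous unpublished manuscript}

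\begin{abstract}
In this paper, we give a short proof of two theorems of Qais, Bhawal and Pal on state-space systems with a left-invertible transfer matrix $G(s)$. The first expresses the strongly reachable subspace through the kernel of a matrix of Markov parameters, and shows that it has the same dimension as the space of admissible impulsive inputs. The second obtains this dimension from the degree of the uncancelled numerator of $\det G(-s)^TG(s)$. We derive both from one induction, whose step is a division by $s$ with remainder. No canonical form, spectral factorization or decomposition of the state-space is needed.
\end{abstract}

\end{frontmatter}

\section{Introduction}

An impulsive input can move the state of a linear system instantaneously. The states that can be reached from the origin in this way, with no impulse appearing in the output, form the {\em strongly reachable subspace}. Hautus and Silverman \cite{HauSil:83} used this subspace to solve singular optimal control problems and gave a recursion that computes it. Can the subspace be written down directly from the system matrices, and can its dimension be read from the transfer matrix? For left-invertible systems, Qais, Bhawal and Pal answered both questions in \cite[Theorems 4.2 and 4.7]{QaiBhaPal:21}. They prove the first answer by studying the growth of the kernels of Markov parameter matrices and matching these kernels with the recursion. For the second, they pass to a square system by polynomial spectral factorization. They then apply an eigenspace description of the weakly unobservable subspace and two structure theorems of \cite{HauSil:83}.

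These results are closely tied to the classical theory of zeros at infinity. Van Dooren, Dewilde and Vandewalle \cite{VanDewVan:79} obtained the local Smith--McMillan form from the ranks of block Toeplitz matrices. Commault and Dion \cite{ComDio:82} related the form at infinity to the subspaces of geometric control. More recently, Sanjeevini and Bernstein \cite{SanBer:21} related the number of infinite zeros to the defect of a block Toeplitz matrix. The description of the subspace by finite input strings that produce no output is also known, see \cite[equation (2.2)]{Mic:13}. A second proof of the two theorems can be assembled from this theory. One first diagonalizes the transfer matrix by row and column operations over the ring of proper rational functions. One then carries the admissible inputs and the determinant through the two biproper factors, and expresses everything in terms of the orders of the infinite zeros.

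In this paper, we show that a single column operation suffices. We multiply the transfer matrix by $s$ on the kernel of its feedthrough matrix. If this kernel has dimension $d$, the operation removes exactly $d$ dimensions from the space of admissible inputs and multiplies $\det G(-s)^TG(s)$ by $(-s^2)^d$. Both theorems follow by induction. The operation itself is old. It is a step of the dual structure algorithm of \cite{HauSil:83}, which goes back to Silverman \cite{Sil:69}, and operations of this kind also build the interactor of Wolovich and Falb \cite{WolFal:76}. Our contribution is the proof in Lemma \ref{lem:main}, where one direct sum decomposition gives both the size of the Markov parameter matrix and the dimension formula. We keep the hypotheses and conclusions of the two theorems unchanged, and we use no result from the papers cited above.

\section{Notation and Preliminaries}

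\subsection{Notation}
We write $\R[s]$ and $\R(s)$ for the real polynomials and the real rational functions. The degree of a nonzero rational function is the degree of its numerator minus that of its denominator, so degrees add under multiplication. The degree of a polynomial vector is the largest degree of an entry. A rational matrix $H$ is {\em proper} if $H(\infty):=\lim_{s\to\infty}H(s)$ is finite, and {\em strictly proper} if $H(\infty)=0$. It is {\em left-invertible} if it has full column rank over $\R(s)$. All dimensions are over $\R$. The symbol $\col(\cdot)$ stacks its arguments vertically, and $\delta^{(i)}$ is the $i$-th derivative of the Dirac impulse. For a proper $H\in\R(s)^{p\times m}$, we define the real vector space
\[
\U(H):=\{U\in\R[s]^m \mid HU \mbox{ is strictly proper}\}.
\]

\subsection{Admissible inputs and strongly reachable states}
Throughout, $\Sigma$ is the system
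\begin{equation}\label{eq:sys}
\frac{d}{dt}x=Ax+Bu,\qquad y=Cx+Du,
\end{equation}
with $A\in\R^{n\times n}$, $B\in\R^{n\times m}$, $C\in\R^{p\times n}$ and $D\in\R^{p\times m}$. We do not assume controllability or observability. The transfer matrix is $G(s):=D+C(sI-A)^{-1}B$, and we put $d:=\dim\ker D$.

Signals vanish for $t<0$. A signal is {\em regular} if on $t\geqslant0$ it is the restriction of a $C^\infty$ function. An {\em impulsive-smooth} input is a finite sum $u=u_{\tt reg}+\sum_i u_i\delta^{(i)}$ with $u_{\tt reg}$ regular and $u_i\in\R^m$. The state that it produces from the origin is the convolution of $u$ with the regular signal $e^{At}B$. The value at $t=0$ of the regular part of this state is denoted by $x(0^+)$. The following notions are those of \cite{HauSil:83,QaiBhaPal:21}.

\begin{definition}
Let $\Sigma$ start from the origin. The {\em strongly reachable subspace} $\Rea$ consists of the values $x(0^+)$ produced by impulsive-smooth inputs whose output is regular. The space $\Uimp$ of {\em admissible impulsive inputs} consists of the inputs $\sum_i u_i\delta^{(i)}$ whose output is regular.
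\end{definition}

We identify $\sum_i u_i\delta^{(i)}$ with the polynomial $U(s):=\sum_i u_is^i$, and we define the linear map
\[
\rho:\R[s]^m\to\R^n,\qquad \rho(U):=\sum_i A^iBu_i .
\]
The next proposition translates the definition into algebra. The computation is standard, and we include it to keep the paper self-contained.

\begin{proposition}\label{prop:dict}
For the system $\Sigma$ of equation \eqref{eq:sys}, we have $\Uimp=\U(G)$ and $\Rea=\rho(\Uimp)$. Moreover,
\begin{equation}\label{eq:output}
G(s)U(s)=C(sI-A)^{-1}\rho(U)\quad\mbox{for all }U\in\Uimp.
\end{equation}
\end{proposition}
\begin{proof1}
The $i$-th distributional derivative of the signal $e^{At}B$ is $\sum_{j<i}A^{i-1-j}B\delta^{(j)}+e^{At}A^iB$. So the input $u_{\tt reg}+\sum_iu_i\delta^{(i)}$ produces a state with impulsive part $X(s):=\sum_i\sum_{j<i}s^jA^{i-1-j}Bu_i$ and regular part
\[
e^{At}\rho(U)+\int_0^te^{A(t-\tau)}Bu_{\tt reg}(\tau)\,d\tau .
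\]
Thus, whatever $u_{\tt reg}$ is, $x(0^+)=\rho(U)$ and the impulsive part of the output is $CX+DU$. The sum $(sI-A)X$ telescopes to $BU-\rho(U)$, and therefore
\[
GU=(CX+DU)+C(sI-A)^{-1}\rho(U).
\]
The first term is a polynomial and the second is strictly proper. Hence the output is regular if and only if $GU$ is strictly proper, and in that case equation \eqref{eq:output} holds.
\end{proof1}

\section{The strongly reachable subspace and its dimension}
In the first part of this section, we describe $\Uimp$ and $\Rea$ by matrices. In the second part, we obtain their common dimension from $G(s)$. Both parts rest on Lemma \ref{lem:main}.

\subsection{Closed forms for the admissible inputs and the strongly reachable subspace}
For $k\geqslant1$, the {\em Markov parameter matrix} is the matrix with $k\times k$ blocks
\[
\M_k:=\begin{bmatrix}
0&\cdots&0&D\\
0&\cdots&D&CB\\
\vdots& &\vdots&\vdots\\
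D&\cdots&CA^{k-3}B&CA^{k-2}B
\end{bmatrix},\qquad \M_1=D.
\]
Let $U=\sum_{i<k}u_is^i$. Since $G=D+CBs^{-1}+CABs^{-2}+\cdots$, the blocks of $\M_k\col(u_0,\dots,u_{k-1})$ are the coefficients of $s^{k-1},\dots,s^0$ in $GU$. Therefore,
\begin{equation}\label{eq:markov}
\sum_{i<k}u_is^i\in\Uimp\iff\col(u_0,\dots,u_{k-1})\in\ker\M_k .
\end{equation}
In particular, $\ker D\subseteq\Uimp$, so that $d\leqslant\dim\Uimp$. The following theorem comprises Theorem 4.2 and Statement 2 of Lemma 4.1 in \cite{QaiBhaPal:21}.

\begin{theo}\label{thm:space}
Consider the system $\Sigma$ of equation \eqref{eq:sys}, and assume that $f:=\dim\Uimp$ is finite. Let the columns of $N$ form a basis of $\ker\M_{f-d+1}$. Then the following statements hold:
\begin{enumerate}
\item[{\rm 1.}] $\Uimp=\big\{\sum_{i=0}^{f-d}u_i\delta^{(i)}\mid\col(u_0,\dots,u_{f-d})\in\ker\M_{f-d+1}\big\}$.
\item[{\rm 2.}] $\Rea=\img\begin{bmatrix}B&AB&\cdots&A^{f-d}B\end{bmatrix}N$.
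\item[{\rm 3.}] $\dim\Rea=f$.
\end{enumerate}
\end{theo}

The proof follows the next lemma, which concerns an arbitrary proper matrix and makes no reference to a realization.

\begin{lemma}\label{lem:main}
Let $H\in\R(s)^{p\times m}$ be proper, and assume that $f_H:=\dim\U(H)$ is finite. Put $d_H:=\dim\ker H(\infty)$. Then the following statements hold:
\begin{enumerate}
\item[{\rm 1.}] Every nonzero $U\in\U(H)$ has degree at most $f_H-d_H$.
\item[{\rm 2.}] $\det H(-s)^TH(s)$ is nonzero and has degree $-2f_H$.
\end{enumerate}
\end{lemma}
\begin{proof1}
We use strong induction on $f_H$. Letting $s\to\infty$ in $s^{-\deg U}HU$ shows that the leading coefficient of a nonzero $U\in\U(H)$ lies in $\ker H(\infty)$. Thus, for every proper $H$,
\begin{equation}\label{eq:lead}
\U(H)\neq\{0\}\ \Rightarrow\ d_H\geqslant1 .
\end{equation}
If $d_H=0$, then $f_H=0$ and $\det H(-s)^TH(s)$ tends to $\det H(\infty)^TH(\infty)>0$. Both statements hold in this case.

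Now let $d_H\geqslant1$. Let $P$ be the orthogonal projector onto $\ker H(\infty)$, and put
\[
T(s):=I-P+sP,\qquad K:=HT .
\]
Since $HP$ is strictly proper, $K$ is proper. In a basis adapted to $P$ we have $T={\rm diag}(sI_{d_H},I_{m-d_H})$. So $\det T=s^{d_H}$, and division of the first $d_H$ entries by $s$ writes every $U\in\R[s]^m$ uniquely as
\[
U=v+TW,\qquad v\in\ker H(\infty),\quad W\in\R[s]^m .
\]
Here $HU=Hv+KW$, and $Hv$ is strictly proper. Therefore,
\begin{equation}\label{eq:split}
\U(H)=\ker H(\infty)\oplus T\,\U(K).
\end{equation}
It follows that $f_K=f_H-d_H<f_H$, so the inductive hypothesis applies to $K$.

\noindent\textbf{1.} A nonzero $W\in\U(K)$ has degree at most $f_K-d_K$, and this is at most $f_K-1$ by \eqref{eq:lead}. So every nonzero $v+TW\in\U(H)$ has degree at most $f_K=f_H-d_H$.

\noindent\textbf{2.} We have $\det K(-s)^TK(s)=(-s^2)^{d_H}\det H(-s)^TH(s)$. The left side is nonzero of degree $-2f_K$. So $\det H(-s)^TH(s)$ is nonzero of degree $-2f_K-2d_H=-2f_H$.
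\end{proof1}

\begin{proof1}{\em of Theorem \ref{thm:space}:}
\textbf{1.} By Lemma \ref{lem:main} with $H=G$, no member of $\Uimp$ has degree above $f-d$. Now apply \eqref{eq:markov} with $k=f-d+1$.

\noindent\textbf{2.} Apply $\rho$ to Statement 1, and recall that $\Rea=\rho(\Uimp)$.

\noindent\textbf{3.} Suppose that $U\in\Uimp$ and $\rho(U)=0$. By equation \eqref{eq:output}, $GU=0$. Then $U,sU,s^2U,\dots$ all lie in the finite-dimensional space $\Uimp$, which forces $U=0$. Hence $\rho$ maps $\Uimp$ isomorphically onto $\Rea$.
\end{proof1}

The tests for $f$ in Statement 1 of \cite[Lemma 4.1]{QaiBhaPal:21} were not needed above, but they follow quickly. The shift used in their proof below is that of \cite[Lemma 4.4]{QaiBhaPal:21}.

\begin{corollary}
Let $f\geqslant d$ be an integer, and put $\kappa_0:=0$ and $\kappa_k:=\dim\ker\M_k$ for $k\geqslant1$. The following are equivalent:
\[
{\rm(a)}\ \dim\Uimp=f;\qquad{\rm(b)}\ \kappa_f=\kappa_{f+1}=f;\qquad{\rm(c)}\ \kappa_{f-d+1}=\kappa_{f-d+2}=f .
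\]
\end{corollary}
\begin{proof1}
By \eqref{eq:markov}, $\kappa_k$ is the dimension of the space of admissible polynomials of degree less than $k$. If (a) holds, every nonzero admissible polynomial has degree at most $f-d$, and hence less than $f$ by \eqref{eq:lead}. This gives (b) and (c). Conversely, suppose that $\kappa_k=\kappa_{k+1}$, so that no admissible polynomial has degree exactly $k$. If $U$ is admissible, then so is $(U-U(0))/s$, because $GU-GU(0)$ is proper. So no admissible polynomial has degree above $k$ either, and $\dim\Uimp=\kappa_k$. Thus each of (b) and (c) implies (a).
\end{proof1}

\subsection{Reading the dimension from the transfer matrix}
As in \cite{QaiBhaPal:21}, the numerator of $\det G(-s)^TG(s)$ is taken before any cancellation of poles and zeros. That is, with $\chi(s):=\det(sI-A)$,
\begin{equation}\label{eq:numdet}
\numdet G(-s)^TG(s):=\chi(-s)\,\chi(s)\det G(-s)^TG(s).
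\end{equation}
This is a polynomial, since by a Schur complement it equals
\[
\det\begin{bmatrix}sI-A&0&-B\\-C^TC&-sI-A^T&-C^TD\\D^TC&B^T&D^TD\end{bmatrix}.
\]
The following is Theorem 4.7 of \cite{QaiBhaPal:21}.

\begin{theo}\label{thm:dim}
Consider the system $\Sigma$ of equation \eqref{eq:sys}, and assume that $G(s)$ is left-invertible. Then $\numdet G(-s)^TG(s)$ is nonzero and has even degree $2n_s$, and $\dim\Rea=n-n_s$.
\end{theo}
\begin{proof1}
If $U\in\Uimp$ and $\rho(U)=0$, then $GU=0$ by equation \eqref{eq:output}, and so $U=0$. Hence $f:=\dim\Uimp=\dim\Rea\leqslant n$. By Statement 2 of Lemma \ref{lem:main}, the polynomial \eqref{eq:numdet} is nonzero and has degree $2n-2f$. Thus $n_s=n-f$.
\end{proof1}

\begin{remark}
The hypotheses of Theorems \ref{thm:space} and \ref{thm:dim} are equivalent. We have just seen that left-invertibility makes $\Uimp$ finite-dimensional. Conversely, if $\Uimp$ is finite-dimensional, then $\det G(-s)^TG(s)\neq0$ by Lemma \ref{lem:main}, so $G$ is left-invertible.
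\end{remark}

\begin{remark}
The spectral factorization in the proof of \cite[Theorem 4.7]{QaiBhaPal:21} is invoked with strict positivity on the imaginary axis. For a system with a zero on that axis, such as $G(s)=s/(s+1)$, a semidefinite version is required instead. The proof above looks only at $s=\infty$, so such systems need no separate treatment.
\end{remark}

\section{Conclusion}
In this paper, we reproved the closed form and the dimension formula of \cite{QaiBhaPal:21} for the strongly reachable subspace of a system with a left-invertible transfer matrix. The map $\rho$ identifies this subspace with the space of admissible impulsive inputs. Induction on the decomposition \eqref{eq:split} then bounds the order of the admissible impulses, which gives the closed form. The same induction computes the degree of $\det G(-s)^TG(s)$, which gives the dimension.

\begin{thebibliography}{9}

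\bibitem{HauSil:83}
M.~L.~J. Hautus, L.~M. Silverman, System structure and singular control, Linear Algebra and its Applications 50 (1983) 369--402.

\bibitem{QaiBhaPal:21}
I.~Qais, C.~Bhawal, D.~Pal, A matrix theoretic characterization of the strongly reachable subspace, arXiv:2111.04059 (2021).

\bibitem{VanDewVan:79}
P.~Van Dooren, P.~Dewilde, J.~Vandewalle, On the determination of the Smith--Macmillan form of a rational matrix from its Laurent expansion, IEEE Transactions on Circuits and Systems 26~(3) (1979) 180--189.

\bibitem{ComDio:82}
C.~Commault, J.-M. Dion, Structure at infinity of linear multivariable systems: a geometric approach, IEEE Transactions on Automatic Control 27~(3) (1982) 693--696.

\bibitem{SanBer:21}
S.~Sanjeevini, D.~S. Bernstein, Counting zeros using observability and block Toeplitz matrices, IEEE Transactions on Automatic Control 66~(3) (2021) 1301--1305.

\bibitem{Mic:13}
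G.~Michaletzky, State-space approach to zero-modules of proper transfer functions, arXiv:1309.3153 (2013).

\bibitem{Sil:69}
L.~M. Silverman, Inversion of multivariable linear systems, IEEE Transactions on Automatic Control 14~(3) (1969) 270--276.

\bibitem{WolFal:76}
W.~A. Wolovich, P.~L. Falb, Invariants and canonical forms under dynamic compensation, SIAM Journal on Control and Optimization 14~(6) (1976) 996--1008.

\end{thebibliography}

\end{document}
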